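# BORROWING OF INFORMATION AND THE WASSERSTEIN DISTANCE FROM EXCHANGEABILITY FOR NORMALIZED COMPLETELY RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

The dependence of a Bayesian nonparametric prior for grouped data can be measured by its Wasserstein distance from exchangeability. The reason for measuring it is the borrowing of information across groups, which takes place a posteriori. We connect the two for samples drawn directly from a normalized homogeneous completely random vector with equal marginals and arbitrary dependence. Posterior distances are averaged, in mean square, over data generated by the model. (a) For generalized gamma marginals, the distance between the posterior and the exchangeable posterior is bounded, uniformly in the sample sizes, by an explicit functional of the Lévy intensity. Except for Dirichlet marginals with total mass at most 2, the bound is a constant multiple of the prior distance between the random measures, and it is matched up to a squared logarithm for every such prior and every sample size. In the excluded cases no such multiple exists. (b) For any fixed absolutely continuous marginal Lévy measure, the joint posterior of the probabilities of a set has the Gaussian behavior obtained by pooling all $n$ observations if and only if the prior distance of the random probabilities from exchangeability is $o(n^{-1/2})$. (c) Both conclusions can fail without jointly independent increments. As an application, we find the sample sizes up to which three popular dependent Dirichlet processes borrow information fully.

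*MSC2020 subject classifications.* 62G05, 62G20, 60G57, 60G09.

*Key words and phrases.* Bayesian nonparametrics, borrowing of information, completely random vectors, partial exchangeability, posterior stability, Wasserstein distance.

## 1. Introduction

Observations collected in $k$ groups are partially exchangeable if reordering them inside each group leaves their law unchanged. Following de Finetti [8], one models them through a vector of random probabilities $\tilde{\boldsymbol p}=(\tilde p_1,\dots,\tilde p_k)$,

$$
X_{i,1},\dots,X_{i,n_i}\mid\tilde{\boldsymbol p}\ \overset{\rm iid}{\sim}\ \tilde p_i,\qquad\text{independently for } i=1,\dots,k. \tag{1}
$$

If $\tilde p_1=\dots=\tilde p_k$, the data are exchangeable and each group is estimated from all the $n=n_1+\dots+n_k$ observations. Dependent priors are meant to retain part of this benefit while allowing the groups to differ. Many of them arise by normalizing, as in [21], the components of a completely random vector (CRV) $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_k)$, that is, a vector of random measures with jointly independent increments. See [2, 11, 18].

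Catalano, Lijoi and Prünster [6] proposed to quantify the dependence of such a prior by

$$
d_{\mathcal W}=\sup_A\mathcal W\big(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\mu}^{\rm co}(A)\big), \tag{2}
$$

where $\mathcal W$ is the quadratic Wasserstein distance and $\tilde{\boldsymbol\mu}^{\rm co}$ has the same marginals as $\tilde{\boldsymbol\mu}$ and equal components. They bounded (2) in terms of Lévy intensities, and the bound was turned into an index in [4]. Both works are motivated by the borrowing of information, but their results concern the prior. This leaves open the question on which the use of (2) rests. If a prior is close to exchangeability, is the inference close to the one obtained by pooling the groups, and up to which sample size?

We answer this question for homogeneous CRVs with equal marginals. Let $D_{\boldsymbol n}$ be the root mean square Wasserstein distance between the posterior of $\tilde{\boldsymbol p}$ and the exchangeable posterior computed from the same data, so that $D_0$ is the corresponding prior distance. Suppose the marginals are normalized generalized gamma processes with positive discount, or Dirichlet processes with total mass greater than 2. Our main result, Theorem 2, then leads to

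$$
c\,\frac{d_{\mathcal W}}{\log^2(e+1/d_{\mathcal W})}\ \le\ D_{\boldsymbol n}\ \le\ C\,d_{\mathcal W}\qquad\text{for all }\boldsymbol n=(n_1,\dots,n_k). \tag{3}
$$

The constants depend only on the marginal law and on $k$. No regularity of the joint Lévy measure is required. For the remaining Dirichlet marginals the upper bound in (3) is false, and Theorem 2 gives a different Lévy functional that bounds $D_{\boldsymbol n}$ uniformly in $\boldsymbol n$.

The second result, Theorem 4, holds for every absolutely continuous marginal Lévy measure. The posterior behaves as under complete pooling, at the scale $n^{-1/2}$ of its own spread, if and only if $nD_0^2\to0$. Thus $D_0^{-2}$ is the order of the number of observations that the prior pools.

The main difficulty is that the two models need not be close as laws of the data. The data may reveal with probability tending to one that exchangeability is false, and yet the two posteriors agree (Remark 2). We therefore couple the posteriors atom by atom. Equality of the marginals cancels all first order terms, which makes the total cost of this coupling quadratic in the distance from the diagonal. An identity of Wald type then shows that the errors made at different atoms are orthogonal. Proposition 5 shows that independence of the increments cannot be dropped.

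The closest earlier works are the following. Catalano, Lavenant and Mascari [5] introduce a kernel measure of partial exchangeability that can be evaluated a posteriori, and study it as the sample grows. That measure describes the dependence left in the posterior, whereas $D_{\boldsymbol n}$ compares two inferences. Catalano and Lavenant [3] obtain merging rates for the posteriors of two fixed exchangeable priors, with no assumption on the data. The idea of comparing posteriors by transporting their Lévy intensities, conditionally on a latent variable, comes from their work. Nguyen [20] proves gains in contraction rates for hierarchical Dirichlet processes, and Franzolini et al. [10] study borrowing of information in general multivariate species sampling models. Lipschitz bounds for the posterior as a function of the prior are known in dominated models [7, 23], with constants that involve the likelihood and the evidence. We are not aware of an earlier bound of the form (3).

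Section 2 fixes the notation. Section 3 relates $D_0$ to the Lévy intensity, and Section 4 contains the posterior bounds. Section 5 characterizes full borrowing of information. Section 6 treats the three dependence structures examined in [6]. The proofs are collected in Section 7.

## 2. Preliminaries

Fix $k\ge2$, an atomless probability $P_0$ on a Polish space $\mathbb X$, and an infinite measure $\pi$ on $(0,\infty)$ with $\int\min(1,s)\,\pi(ds)<\infty$. The *Fréchet class* $\mathcal F(\pi)$ consists of the measures $\nu$ on $[0,\infty)^k\setminus\{\boldsymbol 0\}$ whose $k$ marginals, restricted to $(0,\infty)$, are equal to $\pi$. Each $\nu\in\mathcal F(\pi)$ defines a homogeneous CRV

$$
\tilde{\boldsymbol\mu}=\sum_x\boldsymbol s_x\,\delta_x ,
$$

where the pairs $(\boldsymbol s_x,x)$ form a Poisson process with intensity $\nu\otimes P_0$. The total masses $T_i=\tilde\mu_i(\mathbb X)$ are positive and finite, and $T$ denotes a variable with their common law. We put $\tilde p_i=\tilde\mu_i/T_i$ and draw the data $\boldsymbol X$ from (1). Exchangeability corresponds to $\nu^{\rm co}$, the image of $\pi$ under $s\mapsto s\boldsymbol 1$, where $\boldsymbol 1=(1,\dots,1)$.

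**DEFINITION 1.** The *posterior distance from exchangeability* $D_{\boldsymbol n}$ is given by

$$
D_{\boldsymbol n}^2=\sup_A\ \mathbb E\Big[\mathcal W\big(\mathcal L(\tilde{\boldsymbol p}(A)\mid\boldsymbol X),\ \mathcal L^{\rm co}(\tilde{\boldsymbol p}(A)\mid\boldsymbol X)\big)^2\Big]. \tag{4}
$$

Here $A$ ranges over the Borel sets, $\mathcal L^{\rm co}(\cdot\mid\boldsymbol X)$ is the posterior under $\nu^{\rm co}$, and the expectation is taken under $\nu$. We write $D_0$ when there are no data.

For an increasing function $f$ with $f(0)=0$, define

$$
\Delta(f)^2=\sum_{i<j}\int\{f(s_i)-f(s_j)\}^2\,\nu(d\boldsymbol s), \tag{5}
$$

and write $\Delta$ when $f$ is the identity. The letters $c,C$ denote positive constants that never depend on $\nu$ or $\boldsymbol n$, and $\asymp$ denotes equality up to such constants. We write $\mu(h)=\int h\,d\mu$, $\|\cdot\|$ for the Euclidean norm, and $|\boldsymbol u|=\sum_iu_i$ for $\boldsymbol u\in[0,\infty)^k$.

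If $\boldsymbol Z$ is a random vector in $\mathbb R^k$ and $Z$ is a random variable, then

$$
\mathcal W(\boldsymbol Z,Z\boldsymbol 1)^2\ge\frac1k\sum_{i<j}\mathbb E(Z_i-Z_j)^2, \tag{6}
$$

because the right-hand side is the mean squared distance of $\boldsymbol Z$ from the diagonal. If each $Z_j$ is distributed as $Z$, coupling $\boldsymbol Z$ with $Z_j\boldsymbol 1$ and averaging over $j$ gives the reverse inequality with $2/k$ in place of $1/k$. Applying these facts to the prior, and (6) to the posterior, we get

$$
\Delta^2/k\le d_{\mathcal W}^2\le2\Delta^2/k\quad(\text{if }\mathbb ET^2<\infty),\qquad\qquad D_{\boldsymbol n}\ge D_0/\sqrt2. \tag{7}
$$

Since the locations of the atoms are independent of the jumps,

$$
\mathbb E\{\tilde p_i(A)-\tilde p_j(A)\}^2=P_0(A)P_0(A^c)\ \mathbb E\sum_x\big(\tilde p_i\{x\}-\tilde p_j\{x\}\big)^2 . \tag{8}
$$

In particular, $D_0^2\asymp1-\min_{i,j}\mathrm{corr}(\tilde p_i(A),\tilde p_j(A))$ whenever $0<P_0(A)<1$.

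## 3. Distance from exchangeability a priori

The distance (2) is computed on the random measures, while the data depend only on their normalizations. We first determine the effect of normalizing. Let $\zeta(s)=s/(1+s)$.

**THEOREM 1.** *For every $\nu\in\mathcal F(\pi)$ one has $D_0\ge c\,\Delta(\zeta)$. If $\beta\in(0,1]$ is such that $\mathbb E(T^2+T^{-2\beta})<\infty$, then also $D_0\le C\,\Delta(\zeta^\beta)$. The constants depend only on $\pi$, $k$ and $\beta$.*

When $T$ and $1/T$ are square integrable, this gives the exact order $D_0\asymp\Delta(\zeta)$, to be compared with $d_{\mathcal W}\asymp\Delta$. Normalization therefore discounts discrepancies between very large jumps. When $1/T$ is not square integrable it can also amplify discrepancies between small jumps, as Corollary 3 shows.

## 4. Distance from exchangeability a posteriori

In this section the marginals are generalized gamma, that is,

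$$
\pi=\alpha\rho,\qquad\rho(ds)=\frac{s^{-1-\sigma}e^{-s}}{\Gamma(1-\sigma)}\,ds,\qquad\alpha>0,\quad\sigma\in[0,1). \tag{9}
$$

For $\sigma=0$ each $\tilde p_i$ is a Dirichlet process with total mass $\alpha$. For $\sigma=1/2$ it is a normalized inverse Gaussian process.

**THEOREM 2.** *Let $\pi$ be as in (9). If $\sigma>0$, let $\beta=1$. If $\sigma=0$, let $\beta\in(0,1]$ satisfy $\beta<\alpha/2$. Put $g(s)=s+s^\beta$. There is $C=C(\alpha,\sigma,\beta,k)$ such that, for every $\nu\in\mathcal F(\pi)$ and all $n_1,\dots,n_k\ge0$,*

$$
D_0/\sqrt2\ \le\ D_{\boldsymbol n}\ \le\ C\,\Delta(g). \tag{10}
$$

*The upper bound remains true if $\tilde{\boldsymbol p}(A)$ in (4) is replaced by $(\tilde p_1(h),\dots,\tilde p_k(h))$, for any measurable $h:\mathbb X\to\mathbb R^d$ with $\|h\|\le1$. The constant does not depend on $h$ or $d$.*

**COROLLARY 3.** *Let $\pi$ be as in (9).*

(i) *If $\sigma>0$ or $\alpha>2$, then (3) holds for every $\nu\in\mathcal F(\pi)$ different from $\nu^{\rm co}$. Up to constants, and along families with $d_{\mathcal W}\to0$, the upper bound is attained for every $\boldsymbol n$ and the lower bound is attained for $\boldsymbol n=\boldsymbol 0$.*

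(ii) *If $\sigma=0$ and $\alpha\le2$, then $D_{\boldsymbol n}/d_{\mathcal W}$ is unbounded on $\mathcal F(\pi)\setminus\{\nu^{\rm co}\}$ for every $\boldsymbol n$.*

**REMARK 1.** The Wasserstein distance dominates the distance between means. Hence estimating $\tilde p_i(A)$ as if the data were exchangeable increases the quadratic Bayes risk by at most $C\Delta(g)^2$, whatever the sample sizes. Taking for $h$ the vector of indicators of a partition, Theorem 2 also covers the joint posterior of all the cell probabilities, uniformly in the number of cells.

**REMARK 2.** Theorem 2 is informative when the laws of the data are far apart in total variation. Let $k=2$, $n_1=n_2$, $\sigma=0$ and $\alpha>2$. Let the jumps larger than $n^{-2/3}$ be shared, and the smaller ones be independent across groups. Then $D_{\boldsymbol n}=O(n^{-2/3})$, which is negligible with respect to $n^{-1/2}$. On the other hand, with probability tending to one there is an unshared jump larger than $n^{-5/6}$. It produces a value that occurs at least $n^{1/7}$ times in one sample and never in the other. Under exchangeability this event has probability at most $2n\,2^{-n^{1/7}}$.

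**REMARK 3.** The logarithm in (3) is already needed a priori. We do not know whether the upper bound in (10) can be replaced by $CD_0$. Kernel mixtures, and data generated outside the model, are not covered by our results.

## 5. Full borrowing of information

We now let the prior vary with the sample size, and ask when each group is learned as if all the observations were its own. Fix $A$ with $0<P_0(A)<1$, and let $\hat P$ be the proportion of the $n$ pooled observations that fall in $A$. Let $\mathcal N_{\boldsymbol X}$ be the law of $Z\boldsymbol 1$, where $Z$ is Gaussian with mean $\hat P$ and variance $\hat P(1-\hat P)/n$. This is the usual Bernstein–von Mises approximation for a single sample of size $n$; see [14] for frequentist results in the exchangeable case.

**THEOREM 4.** *Let $\pi$ be absolutely continuous. Consider any sequence of measures $\nu\in\mathcal F(\pi)$ and of sample sizes $\boldsymbol n$ with $n\to\infty$. The following are equivalent:*

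(a) $nD_0^2\to0$;

(b) $n\,\mathbb E\big[\mathcal W(\mathcal L(\tilde{\boldsymbol p}(A)\mid\boldsymbol X),\mathcal N_{\boldsymbol X})^2\big]\to0$.

*If $\liminf\min_in_i/n>0$, they are also equivalent to*

(c) $n\,\mathbb E\{\mathbb E(\tilde p_i(A)\mid\boldsymbol X)-\hat P\}^2\to0$ *for every* $i$.

Under (a), even a group with no observations has the posterior that corresponds to a sample of size $n$. By (8), condition (a) says that all the correlations are $1-o(1/n)$. One might therefore expect Theorems 2 and 4 to hold for every highly correlated prior. They do not, even when the marginals are completely random.

**PROPOSITION 5.** *Let $k=2$, $\alpha>2$ and $n_1=n_2=n/2$, and let $P_0$ be the Lebesgue measure on $[0,1)^2$. There are pairs of gamma random measures with base measure $\alpha P_0$, indexed by $n$ and without jointly independent increments, such that*

$$
d_{\mathcal W}+D_0=O(n^{-2/3}),\qquad\liminf_{n\to\infty}\,nD_{\boldsymbol n}^2>0 .
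$$

*Moreover, for a set $A$ with $P_0(A)=1/2$, the posterior of $\tilde p_1(A)$ is a point mass with probability tending to one.*

## 6. Borrowing of information in nonparametric models

We return to the three constructions studied in [6], with $k=2$ and gamma marginals of any total mass $\alpha>0$.

*GM-dependence* [18]. For $z\in(0,1)$ one takes $\nu=z\nu^{\rm ind}+(1-z)\nu^{\rm co}$, where $\nu^{\rm ind}\in\mathcal F(\pi)$ is carried by the axes.

*Compound random measures* [11]. The jumps are $(u\Gamma_1,u\Gamma_2)$, where $u\in(0,1)$ has intensity $\alpha u^{-1}(1-u)^{\phi-1}du$ and $\Gamma_1,\Gamma_2$ are independent gamma$(\phi,1)$ variables.

*Clayton Lévy copula* [9]. For $\theta>0$, the joint tail integral is $(x_1^{-\theta}+x_2^{-\theta})^{-1/\theta}$, where $x_i=\pi(s_i,\infty)$.

**PROPOSITION 6.** *Fix $\alpha>0$. As $z\to0$, $\phi\to\infty$ and $\theta\to\infty$, respectively, the following orders hold uniformly in $\boldsymbol n$.*

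| Model | Order of $D_{\boldsymbol n}^2$ | Condition (b) of Theorem 4 holds if and only if |
|---|---|---|
| GM-dependence | $z$ | $nz\to0$ |
| Compound random measures | $1/\phi$ | $n/\phi\to0$ |
| Clayton Lévy copula | $1/\theta^2$ | $n/\theta^2\to0$ |

Thus $1/z$, $\phi$ and $\theta^2$ are, up to constants depending on $\alpha$, sample sizes. This gives the three hyperparameters a common unit for elicitation and comparison.

## 7. Proofs

We drop the tildes throughout. Gamma laws have unit rate unless stated otherwise.

### 7.1. Background results

We use the formulae of Campbell and Mecke, and the Poincaré inequality

$$
\mathrm{Var}\,F(N)\le\mathbb E\int\{F(N+\delta_z)-F(N)\}^2\lambda(dz)
$$

for a Poisson process $N$ with intensity $\lambda$; see [16]. Let $F$ be a bounded Lipschitz function of finitely many integrals $\mu_i(h)$ of bounded functions, and let $\nu_r=(1-r)\nu_0+r\nu_1$. The interpolation formula for infinitely divisible laws [13] reads

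$$
\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F=\int_0^1\mathbb E_{\nu_r}\iint\{F(\boldsymbol\mu+\boldsymbol s\delta_x)-F(\boldsymbol\mu)\}\,(\nu_1-\nu_0)(d\boldsymbol s)\,P_0(dx)\,dr. \tag{11}
$$

A gamma variable $\Gamma$ satisfies $\mathrm{Var}f(\Gamma)\le\mathbb E[\Gamma f'(\Gamma)^2]$. If $Y$ has density $e^{-H}$ with $H''>0$, then $\mathrm{Var}f(Y)\le\mathbb E[f'(Y)^2/H''(Y)]$, by Brascamp and Lieb [1].

Finally, suppose that a probability $Q$ on $\mathbb R^d$ satisfies $\mathrm{Var}_Qf\le C_P\int\|\nabla f\|^2dQ$ for all bounded smooth $f$ with bounded gradient. Then

$$
\mathcal W(Q',Q)^2\le2C_P\,\mathrm{Var}_Q(dQ'/dQ)\qquad\text{for all }Q'\ll Q. \tag{12}
$$

This is [19], Theorem 1.1, when $Q$ has a smooth positive density. The general case follows by convolving both measures with a Gaussian of variance $\epsilon\to0$, which adds at most $\epsilon$ to $C_P$ and does not increase the variance in (12).

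Our first lemma is a version of Hoeffding's covariance identity [12] for Lévy measures in any dimension. For $b<a$, let $\boldsymbol s^{a,b}$ have coordinates $\min(\max(s_l,b),a)$. For $i\ne j$, let $\kappa_{ij}$ be the image of the measure $\mathbb 1\{s_j<b<a<s_i\}\,\nu(d\boldsymbol s)\,da\,db$ under $(\boldsymbol s,a,b)\mapsto\boldsymbol s^{a,b}$. It is carried by the positive vectors whose largest coordinate is the $i$th and whose smallest coordinate is the $j$th.

**LEMMA 7.** *Let $\Phi\in C^2([0,\infty)^k)$ satisfy $\Phi(\boldsymbol 0)=0$ and $\partial_i\partial_j\Phi\in L^1(\kappa_{ij})$ for $i\ne j$. Assume that $|\partial_i\Phi(\boldsymbol s)|\le\chi(s_i)$ whenever $s_i=\max_ls_l$, where $\int_0^\infty\chi(a)\pi(a,\infty)\,da<\infty$. Then*

$$
\int\Phi\,d\nu^{\rm co}-\int\Phi\,d\nu=\sum_{i\ne j}\int\partial_i\partial_j\Phi\,d\kappa_{ij}. \tag{13}
$$

*Moreover, if $f$ is strictly increasing and absolutely continuous on compact intervals, with $f(0)=0$, then*

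$$
\sum_{i\ne j}\int f'(s_i)f'(s_j)\,d\kappa_{ij}=\frac{\Delta(f)^2}2,\qquad
\sum_{i\ne j}\int f'(s_i)f'(s_j)\Big(\frac{f(s_i)}{f(s_j)}\Big)^{3/4}d\kappa_{ij}\le2\Delta(f)^2. \tag{14}
$$

PROOF. Differentiating along $a\mapsto\boldsymbol s^{a,0}$ gives $\Phi(\boldsymbol s)=\sum_i\int_0^{s_i}\partial_i\Phi(\boldsymbol s^{a,0})\,da$. Since $\nu$ and $\nu^{\rm co}$ have the same marginals,

$$
\int\Phi\,d\nu^{\rm co}=\sum_i\int\!\!\int_0^{s_i}\partial_i\Phi(a\boldsymbol 1)\,da\,\nu(d\boldsymbol s).
$$

Differentiating along $b\mapsto\boldsymbol s^{a,b}$ gives

$$
\partial_i\Phi(a\boldsymbol 1)-\partial_i\Phi(\boldsymbol s^{a,0})=\sum_{j:s_j<a}\int_{s_j}^a\partial_i\partial_j\Phi(\boldsymbol s^{a,b})\,db,
$$

and (13) follows. For (14), substitute $x=f(a)$ and $y=f(b)$, and use $\int_{y_0}^x(x/y)^{3/4}dy\le4(x-y_0)$. □

The next lemma is a variant of Rio's comparison between the Wasserstein and Zolotarev distances [22]. It allows unequal means and infinite mass.

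**LEMMA 8.** *Let $Q_1,Q_2$ be nonincreasing functions on an interval, with $Q_1-z_0$ and $Q_2-z_0$ square integrable. Then*

$$
\int(Q_1-Q_2)^2\le8\sup_f\int\{f(Q_1)-f(Q_2)\},
$$

*where the supremum is over $f\in C^2(\mathbb R)$ with $f(z_0)=f'(z_0)=0$ and $|f''|\le1$.*

PROOF. Let $O_+$ be the union over $r$ of the open intervals $(Q_2(r),Q_1(r))$, and $O_-$ the union of the intervals $(Q_1(r),Q_2(r))$. Remove $z_0$ from both. By monotonicity, these open sets are disjoint. Define $f$ by $f(z_0)=0$ and

$$
f'(z)=\mathrm{dist}(z,O_+^c)-\mathrm{dist}(z,O_-^c).
$$

Then $f'$ is 1-Lipschitz and vanishes at $z_0$. The point $z_0$ splits the interval between $Q_1(r)$ and $Q_2(r)$ into at most two pieces, and a piece of length $l$ contributes at least $l^2/4$ to $f(Q_1(r))-f(Q_2(r))$. Hence this difference is at least $(Q_1(r)-Q_2(r))^2/8$. To conclude, mollify $f$, subtract its tangent line at $z_0$, and apply dominated convergence. □

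The last lemma turns an approximate Stein identity into a transport bound. It is related to the bound of the Wasserstein distance by the Stein discrepancy in [17].

**LEMMA 9.** *Let $e^{-H}$ be a probability density on $\mathbb R$, with $H\in C^3$, $H''>0$, $|H'''|\le H''$ and $\int(H')^2e^{-H}<\infty$. Let $Y$ have an a.e. positive density. Let $\Xi$ and $\tau>0$ be random variables such that $H'(Y)$ and $\Xi$ are square integrable, $\tau$ is integrable, and*

$$
\mathbb E[\{H'(Y)-\Xi\}f(Y)]=\mathbb E[\tau f'(Y)]\qquad\text{for all }f\in C_c^1(\mathbb R).
$$

*If $Y^\circ$ is the increasing function of $Y$ that has density $e^{-H}$, then*

$$
\mathbb E\{H'(Y)-H'(Y^\circ)\}^2\le5\,\mathbb E\big[\Xi^2\{1+1/H''(Y)\}+\{1+H''(Y)\}|\tau-1|\big].
$$

PROOF. By Jensen's inequality we may replace $\Xi$ and $\tau$ with their conditional means given $Y$. We regard all variables as functions of the quantile level $r\in(0,1)$, and use dots for derivatives in $r$. Put

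$$
I(r)=\int_r^1\{H'(Y)-\Xi\},\qquad J(r)=\int_r^1H'(Y^\circ).
$$

If $p$ is the density of $Y$, the assumption says that $(\tau p)'=-(H'-\Xi)p$ in the sense of distributions. As $\tau p$ is integrable, $I=\tau p(Y)$ a.e. and $I(0)=0$. Likewise, $J=e^{-H(Y^\circ)}$. The quantile functions are locally absolutely continuous, with $\dot Y=\tau/I$ and $\dot Y^\circ=1/J$.

Let $\delta=H'(Y)-H'(Y^\circ)$, $\chi=\tanh((Y-Y^\circ)/4)$ and $w=\delta+3\chi$. Then $\dot w=A\tau/I-A^\circ/J$, where $A-H''(Y)=A^\circ-H''(Y^\circ)\in(0,1)$. Near $0$ we have $I,J=o(r^{1/2})$ by the Cauchy–Schwarz inequality, and $w=O(r^{-1/2})$ by monotonicity and square integrability. The analogous bounds hold near $1$. Integration by parts thus leaves no boundary terms, and

$$
\int_0^1(\delta-\Xi)w=\int_0^1(I-J)\Big(\frac{A\tau}I-\frac{A^\circ}J\Big)\le\int_0^1\big(\sqrt{A\tau}-\sqrt{A^\circ}\big)^2 .
$$

The last integrand is at most $2\{1+H''(Y)\}|\tau-1|+2\big(\sqrt{H''(Y)}-\sqrt{H''(Y^\circ)}\big)^2$. Now use $(\sqrt a-\sqrt b)^2=|a-b|\tanh(|\log(a/b)|/4)$ and $|H'''|\le H''$ to get

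$$
\big(\sqrt{H''(Y)}-\sqrt{H''(Y^\circ)}\big)^2\le\delta\chi,\qquad
|\delta|\ge H''(Y)\big(1-e^{-|Y-Y^\circ|}\big)\ge H''(Y)|\chi| .
$$

It follows that $\mathbb E(\delta^2+\delta\chi)\le\mathbb E[\Xi\delta+3\Xi\chi+2\{1+H''(Y)\}|\tau-1|]$. We conclude by $\Xi\delta\le(\Xi^2+\delta^2)/2$ and $3\Xi\chi\le\delta\chi+9\Xi^2/(4H''(Y))$. □

### 7.2. Proof of Theorem 1

By (6) and its converse, it is enough to consider one pair of groups, so let $k=2$. Let $\|h\|\le1$ and $\epsilon\in(0,1]$. Put $S_i=T_i+\epsilon$, $y_i=\mu_i(h)/S_i$ and $F=\langle y_1,y_2\rangle$. Equality of the marginals gives $\mathbb E_\nu\|y_1-y_2\|^2=2(\mathbb E_{\nu^{\rm co}}F-\mathbb E_\nu F)$.

Apply (11), and then Lemma 7 with $\chi(a)$ proportional to $(1+a)^{-2}$. With $\kappa=\kappa_{12}+\kappa_{21}$, we obtain

$$
\mathbb E_\nu\|y_1-y_2\|^2=2\int_0^1\!\!\int\mathbb E_{\nu_r}\bigg[\frac{S_1S_2\int\langle h-y_1,h-y_2\rangle\,dP_0}{(S_1+s_1)^2(S_2+s_2)^2}\bigg]\kappa(d\boldsymbol s)\,dr ,
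$$

where every $\nu_r$ belongs to $\mathcal F(\pi)$.

Take $h=\mathbb 1_A$ with $P_0(A)=1/2$. The numerator is then at least $\mu_1(A)\mu_2(A)/2$. By a union bound, there is $C$ depending only on $\pi$ such that the event $\{\mu_i(A)\ge1/C,\ T_i\le C,\ i=1,2\}$ has probability at least $1/2$ under each $\nu_r$. The expectation is thus at least $c\,\zeta'(s_1)\zeta'(s_2)$. The lower bound follows from (14) as $\epsilon\to0$.

For the upper bound, the integral with respect to $P_0$ is at most 4 in absolute value. Moreover,

$$
\frac S{(S+s)^2}\le\min\big(S^{-\beta}s^{\beta-1},\,Ss^{-2}\big)\le C(S^{-\beta}+S)\,(\zeta^\beta)'(s).
$$

The Cauchy–Schwarz inequality and (14) give, as $\epsilon\to0$,

$$
\mathbb E\|p_i(h)-p_j(h)\|^2\le C\Delta(\zeta^\beta)^2\qquad\text{whenever }\|h\|\le1. \tag{15}
$$

This completes the proof. □

### 7.3. Sampling in continuous time

Given $\boldsymbol\mu$, attach to each atom $x$ and each group $i$ an independent Poisson process of rate $s_{x,i}$, whose points carry the label $x$. Take as the $i$th sample the labels of the first $n_i$ points of group $i$. Let $U_i$ be the time of the last of them, with $U_i=0$ if $n_i=0$.

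The variables $G_i=U_iT_i$ are independent gamma$(n_i)$ variables, independent of $(\boldsymbol\mu,\boldsymbol X)$. Put

$$
G=\sum_iG_i,\qquad\bar p=\sum_i\frac{G_i}G\,p_i .
$$

Then $G$ is gamma$(n)$ and is independent of $(\boldsymbol\mu,\boldsymbol X,\boldsymbol U/G,\bar p)$.

For $M\in(0,\infty]$, stop group $i$ at time $V_i=\min(U_i,Mn_i)$, with $V_i=0$ if $n_i=0$. Let $\mathcal G$ be generated by $\boldsymbol V$ and by the labels recorded up to these times, and let $\boldsymbol m_x$ be the vector of counts of the atom $x$. The likelihood is proportional to $\prod_xL_{\boldsymbol V,\boldsymbol m_x}(\boldsymbol s_x)$, where

$$
L_{\boldsymbol u,\boldsymbol m}(\boldsymbol s)=e^{-\boldsymbol u\cdot\boldsymbol s}\prod_is_i^{m_i}.
$$

The multivariate Mecke formula then gives the following description, which is well known for $M=\infty$ [2, 15].

**(P)** *Given $\mathcal G$, the jumps of the observed atoms are independent, with laws proportional to $L_{\boldsymbol V,\boldsymbol m_x}\,d\nu$. The unobserved atoms form an independent Poisson process with intensity $L_{\boldsymbol V,\boldsymbol 0}\,d\nu\,dP_0$.*

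### 7.4. Proof of Theorem 2

The lower bound is (7). For the upper bound, note that $\mathbb ET^{-2\beta}<\infty$, that $\Delta\le C$, and that both $\Delta$ and $\Delta(\zeta^\beta)$ are at most $\Delta(g)$. If $n\le1$, at most one group is sampled. Its posterior is the exchangeable one, and (15) suffices. From now on, $n\ge2$.

Put $\psi_\nu(\boldsymbol u)=\int(1-e^{-\boldsymbol u\cdot\boldsymbol s})\,d\nu$, $\psi(u)=\int(1-e^{-us})\,d\pi$, and

$$
\gamma(u)=\frac u{1+u},\qquad t(u)=\alpha(1+u)^\sigma=\alpha+\sigma\psi(u).
$$

Note that $u\psi'(u)=\gamma(u)t(u)$. Let $K$ be the number of observed atoms. By [15], the exchangeable posterior is the law of $q=\xi/\xi(\mathbb X)$, where

$$
\xi=\sum_{x:\boldsymbol m_x\ne\boldsymbol 0}\Gamma_x\delta_x+\xi_0 . \tag{16}
$$

Here a latent variable $U^\circ$ has density proportional to $u^{n-1}(1+u)^{\sigma K-n}e^{-\psi(u)}$. Given $U^\circ$, the terms of (16) are independent, $\Gamma_x$ is gamma$(|\boldsymbol m_x|-\sigma)$, and $\xi_0$ is completely random with intensity $t(U^\circ)\rho\otimes P_0$. In the construction of Section 7.3 under $\nu^{\rm co}$, one has $U^\circ=|\boldsymbol U|$ and $\xi=(1+U^\circ)\mu_1$. Hence, given the data, $G^\circ=\gamma(U^\circ)\xi(\mathbb X)$ is gamma$(n)$ and independent of $q$.

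Under $\nu$, the counterpart of $\xi$ is

$$
\eta=\sum_x\ell_{\boldsymbol V}(\boldsymbol s_x)\delta_x,\qquad\ell_{\boldsymbol u}(\boldsymbol s)=\frac{\boldsymbol u\cdot\boldsymbol s}{\gamma(|\boldsymbol u|)} .
$$

For $M=\infty$ we have $\eta/\eta(\mathbb X)=\bar p$ and $\gamma(|\boldsymbol U|)\eta(\mathbb X)=G$. We compare $\eta$ with $\xi$ through four lemmas.

For $\boldsymbol m\ne\boldsymbol 0$, let $c(\boldsymbol u,\boldsymbol m)$ be the squared Wasserstein distance between gamma$(|\boldsymbol m|-\sigma)$ and the law of $\ell_{\boldsymbol u}$ under the normalization of $L_{\boldsymbol u,\boldsymbol m}\,d\nu$. Set it to zero if this measure vanishes. Let $c(\boldsymbol u,\boldsymbol 0)$ be the squared $L^2(0,\infty)$ distance between the inverse tail integrals of $t(|\boldsymbol u|)\rho$ and of the image of $L_{\boldsymbol u,\boldsymbol 0}\,d\nu$ under $\ell_{\boldsymbol u}$. The total cost is

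$$
\mathcal C=c(\boldsymbol V,\boldsymbol 0)+\sum_{x:\boldsymbol m_x\ne\boldsymbol 0}c(\boldsymbol V,\boldsymbol m_x).
$$

**LEMMA 10.** *Uniformly in $M\in(0,\infty]$, one has $\mathbb E\,\mathcal C\le Cn^2\Delta(g)^2$.*

PROOF. *Step 1: a bound that is linear in $\nu$.* Fix $(\boldsymbol u,\boldsymbol m)$ and let $f$ be as in Lemma 8, with $z_0=|\boldsymbol m|$. If $\boldsymbol m\ne\boldsymbol 0$, let $f_0$ be $f$ minus its mean under gamma$(|\boldsymbol m|-\sigma)$. This mean is at most $|\boldsymbol m|/2$ in absolute value. If $\boldsymbol m=\boldsymbol 0$, let $f_0=f$. Put $\Phi=f_0(\ell_{\boldsymbol u})L_{\boldsymbol u,\boldsymbol m}$.

The integral $\int\Phi\,d\nu^{\rm co}$ equals $0$ in the first case and $t(|\boldsymbol u|)\int f\,d\rho$ in the second. Lemma 7 applies because $\Phi$ and its derivatives grow at most polynomially. Write

$$
R_l=m_l-u_ls_l,\qquad A_l=(1+u_l)s_l,\qquad\bar s=\frac{\boldsymbol u\cdot\boldsymbol s}{|\boldsymbol u|},\qquad Z=\ell_{\boldsymbol u}(\boldsymbol s)-|\boldsymbol m|=\bar s-\sum_lR_l .
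$$

Since $s_l\partial_lL_{\boldsymbol u,\boldsymbol m}=R_lL_{\boldsymbol u,\boldsymbol m}$ and $0\le s_l\partial_l\ell_{\boldsymbol u}\le A_l$, for $i\ne j$ we have $s_is_j|\partial_i\partial_j\Phi|\le L_{\boldsymbol u,\boldsymbol m}\Lambda_{ij}$, where

$$
\Lambda_{ij}=A_iA_j+|Z|\big(A_i|R_j|+A_j|R_i|\big)+(Z^2+|\boldsymbol m|)|R_iR_j| .
$$

By Lemmas 7 and 8, the quantity

$$
8\sum_{i\ne j}\int L_{\boldsymbol u,\boldsymbol m}\,\Lambda_{ij}\,\frac{d\kappa_{ij}}{s_is_j} \tag{17}
$$

bounds $c(\boldsymbol u,\boldsymbol m)\int L_{\boldsymbol u,\boldsymbol m}\,d\nu$ if $\boldsymbol m\ne\boldsymbol 0$, and bounds $c(\boldsymbol u,\boldsymbol 0)$ if $\boldsymbol m=\boldsymbol 0$.

*Step 2: averaging over the data.* Let $\mathbb E_{\boldsymbol s}$ refer to the sampling scheme in which one atom with jump $\boldsymbol s$ is added to $\boldsymbol\mu$, and let $\boldsymbol m$ be its vector of counts. Given $\boldsymbol\mu$, the pairs $(V_l,m_l)$ are independent. For $n_l\ge1$, the $l$th pair has density

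$$
\binom{n_l}{m}\frac{u^{n_l-1}}{(n_l-1)!}\,T_l^{n_l-m}e^{-uT_l}\ s_l^me^{-us_l}\qquad\text{for }u<Mn_l .
$$

At $u=Mn_l$ it has mass $\mathbb P\{\mathrm{Poisson}(uT_l)<n_l-m\}\,(us_l)^me^{-us_l}/m!$. Therefore the law of $(\boldsymbol V,\boldsymbol m)$ under $\mathbb E_{\boldsymbol s}$ is $L_{\boldsymbol u,\boldsymbol m}(\boldsymbol s)\,\Omega(d\boldsymbol u,d\boldsymbol m)$, for a measure $\Omega$ that does not depend on $\boldsymbol s$.

Taking $\boldsymbol s=\boldsymbol 0$ shows that $\Omega(\cdot,\boldsymbol 0)$ is the law of $\boldsymbol V$ in the original scheme. By the Mecke formula,

$$
\mathbb E\,\mathcal C=\int_{\boldsymbol m=\boldsymbol 0}c\,d\Omega+\int_{\boldsymbol m\ne\boldsymbol 0}c\,\Big(\int L_{\boldsymbol u,\boldsymbol m}\,d\nu\Big)d\Omega\ \le\ 8\sum_{i\ne j}\int\mathbb E_{\boldsymbol s}(\Lambda_{ij})\,\frac{d\kappa_{ij}}{s_is_j}, \tag{18}
$$

where the inequality comes from (17).

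*Step 3: moments.* Fix $\boldsymbol s$ with $0<b=s_j\le s_l\le s_i=a$ for all $l$, and work conditionally on $\boldsymbol\mu$. Put

$$
\lambda_l=n_ls_l\min\{M,(T_l+s_l)^{-1}\},\qquad\Theta=1+\max_lT_l^{-\beta},\qquad w_a=n\Theta g(a),\qquad w_b=n\Theta g(b).
$$

Since $s/(T+s)\le\min\{1,(s/T)^\beta\}$, we have $\lambda_l\le\min(n,w_a)$ and $\lambda_j\le w_b$. Also $na\le w_a$ and $nb\le w_b$.

The time $V_l$ is the minimum of $Mn_l$ and of a gamma$(n_l)$ variable divided by $T_l+s_l$. Hence

$$
\mathbb E(V_ls_l)\le\lambda_l,\qquad\mathbb E(V_ls_l)^2\le2\lambda_l^2,\qquad\mathbb E(V_ls_l)^{-1/2}\le3\lambda_l^{-1/2}\quad(n_l\ge1).
$$

In particular, $\|A_i\|_2\le3w_a$ and $\|A_j\|_2\le3w_b$, where $\|\cdot\|_2$ is the conditional $L^2$ norm.

The variable $R_l$ is a compensated Poisson process evaluated at a stopping time. Wald's identities and the Burkholder–Rosenthal inequality give

$$
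\mathbb ER_l^2=\mathbb Em_l\le\lambda_l,\qquad\mathbb E|R_l|\le2\lambda_l,\qquad\mathbb ER_l^4\le C(\lambda_l+\lambda_l^2).
$$

With $\varphi(\lambda)=\lambda/\sqrt{1+\lambda}$, the Cauchy–Schwarz inequality then yields

$$
\mathbb E|R_l|\le C\varphi(\lambda_l),\qquad\mathbb E\big[(R_l^2+m_l)|R_l|\big]\le C(1+\lambda_l)\varphi(\lambda_l).
$$

Put $R=\sum_lR_l$. By independence across groups, the terms of $\Lambda_{ij}$ that do not involve $\bar s$ satisfy

$$
\mathbb E(A_iA_j)\le9w_aw_b,\qquad\mathbb E\big[|R|(A_i|R_j|+A_j|R_i|)\big]\le Cw_a^{3/2}w_b^{1/2},
$$

$$
\mathbb E\big[(R^2+|\boldsymbol m|)|R_iR_j|\big]\le C(1+w_a)\varphi(w_a)\varphi(w_b)\le Cw_a^{3/2}w_b^{1/2}.
$$

Since $\bar s\le a$, we also have $\mathbb E(\bar sA_j|R_i|)\le3aw_b\sqrt n\le3w_aw_b$.

The two remaining terms are bounded by a multiple of $\bar s(A_i+a|R_i|)|R_j|$, which vanishes if $n_j=0$. If $n_j\ge1$, the inequality $\bar s\le b+\sum_{l\ne j}V_ls_l/V_j$ and independence give $\mathbb E\bar s^{1/2}\le4(nb/\lambda_j)^{1/2}$. Thus $\|\bar s\|_2\le2a^{3/4}(nb/\lambda_j)^{1/4}$, and

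$$
\mathbb E\big[\bar s(A_i+a|R_i|)|R_j|\big]\le4w_a\|\bar s\|_2\sqrt{\lambda_j}\le8w_a\sqrt n\,a^{3/4}b^{1/4}\le8w_a^{7/4}w_b^{1/4}.
$$

As $w_b\le w_a$, all the terms are at most $Cw_a^{7/4}w_b^{1/4}$. We now average over $\boldsymbol\mu$, using $\mathbb E\Theta^2<\infty$ and $g(s)/s\le g'(s)/\beta$. This gives

$$
\frac{\mathbb E_{\boldsymbol s}\Lambda_{ij}}{s_is_j}\le Cn^2g'(s_i)g'(s_j)\Big(\frac{g(s_i)}{g(s_j)}\Big)^{3/4}.
$$

The conclusion follows from (18) and (14). □

Lemma 10 controls sums of squared errors. We also need to control the square of the sum of the errors in the conditional means. Define

$$
B(h)=\mathbb E\{\eta(h)\mid\mathcal G\}-\sum_{x:\boldsymbol m_x\ne\boldsymbol 0}h(x)(|\boldsymbol m_x|-\sigma)-\{\alpha+\sigma\psi_\nu(\boldsymbol V)\}P_0(h).
$$

**LEMMA 11.** *For $M=\infty$ and $\|h\|\le1$, one has $\mathbb E\|B(h)\|^2\le Cn^2\Delta(g)^2$.*

PROOF. Let first $M<\infty$. For an observed atom, put $B_x=\mathbb E\{\ell_{\boldsymbol V}(\boldsymbol s_x)\mid\mathcal G\}-(|\boldsymbol m_x|-\sigma)$, so that $\sum_xB_x^2\le\mathcal C$. Let $B^*(h)$ and $B_x^*$ be defined in the same way, with $\ell_{\boldsymbol V}(\boldsymbol s)$ replaced by $s_1+\boldsymbol V\cdot\boldsymbol s$. The difference between these two functions of $\boldsymbol s$ is $\sum_l(V_l/|\boldsymbol V|)(s_l-s_1)$. Hence, by Jensen's inequality and Campbell's formulae,

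$$
\mathbb E\|B(h)-B^*(h)\|^2\le\Delta^2,\qquad\mathbb E\sum_x(B_x-B_x^*)^2\le\Delta^2 .
$$

Continue the sampling up to the deterministic times $\boldsymbol v=M\boldsymbol n$, and let $N_x$ be the total count of $x$ at those times. Put

$$
y_x=s_{x,1}+\boldsymbol v\cdot\boldsymbol s_x-N_x+\sigma\mathbb 1\{N_x>0\},\qquad
S=\sum_xh(x)y_x-\{\alpha+\sigma\psi_\nu(\boldsymbol v)\}P_0(h),
$$

where the sum runs over all the atoms. This is a compensated Poisson sum, so $\mathbb E\|S\|^2=\mathbb E\sum_x\|h(x)\|^2y_x^2<\infty$.

Now condition on $\mathcal G$, and use (P) and the strong Markov property. The terms $y_x$ of the observed atoms are independent, with means $B_x^*$. The unobserved atoms give an independent Poisson sum, with mean

$$
P_0(h)\Big[\int(s_1+\boldsymbol V\cdot\boldsymbol s)e^{-\boldsymbol V\cdot\boldsymbol s}\,d\nu+\sigma\{\psi_\nu(\boldsymbol v)-\psi_\nu(\boldsymbol V)\}\Big].
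$$

Therefore $\mathbb E(S\mid\mathcal G)=B^*(h)$, and the conditional variance of $S$ is

$$
\mathbb E(\|S\|^2\mid\mathcal G)-\|B^*(h)\|^2=\mathbb E\Big(\sum_x\|h(x)\|^2y_x^2\ \Big|\ \mathcal G\Big)-\sum_{x:\boldsymbol m_x\ne\boldsymbol 0}\|h(x)\|^2(B_x^*)^2 .
$$

Taking expectations gives the identity

$$
\mathbb E\|B^*(h)\|^2=\mathbb E\sum_{x:\boldsymbol m_x\ne\boldsymbol 0}\|h(x)\|^2(B_x^*)^2 .
$$

By Lemma 10, the claimed bound holds uniformly in $M<\infty$. Almost surely, $B(h)$ coincides with its value at $M=\infty$ for all large $M$, so Fatou's lemma completes the proof. □

From now on, $M=\infty$. Define $\hat U$ by $\psi(\hat U)=\psi_\nu(\boldsymbol U)$, so that $t(\hat U)=\alpha+\sigma\psi_\nu(\boldsymbol U)$.

**LEMMA 12.** *Let $\sigma>0$. There is a function $U^\circ$ of $(\boldsymbol X,\boldsymbol U)$ whose law given $\boldsymbol X$ is that of the latent variable in (16), and such that each of*

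$$
t(\hat U)-t(U^\circ),\qquad\sqrt{t(|\boldsymbol U|)}-\sqrt{t(U^\circ)},\qquad\{\gamma(|\boldsymbol U|)-\gamma(U^\circ)\}\{n-\sigma K+t(U^\circ)\} \tag{19}
$$

*has second moment at most $Cn^2\Delta(g)^2$.*

PROOF. Let $e^{-H}$ be the density of the logarithm of the latent variable in (16). With $\gamma$ and $t$ evaluated at $e^y$,

$$
H'(y)=\gamma\,(n-\sigma K+t)-n,\qquad H''(y)=(n-\sigma K)\gamma(1-\gamma)+\gamma t\,(1-\gamma+\sigma\gamma).
$$

Both summands of $H''$ have logarithmic derivative in $[-1,1]$. Hence $|H'''|\le H''$, and

$$
\frac{dt}{dy}=\sigma\gamma t\le H''\le\gamma\{n(1-\gamma)+t\}. \tag{20}
$$

Put $Y=\log\hat U$ and $u=|\boldsymbol U|$. Given $(\boldsymbol X,\boldsymbol U/G)$, the variable $Y$ is the image of the gamma$(n)$ variable $G$ under an increasing diffeomorphism onto $\mathbb R$. So $Y$ has a positive density given $\boldsymbol X$. Integration by parts for the gamma law gives, for $f\in C_c^1$,

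$$
\mathbb E\{(G-n)f(Y)\mid\boldsymbol X\}=\mathbb E\{\tau f'(Y)\mid\boldsymbol X\},\qquad\tau=\frac{\boldsymbol U\cdot\nabla\psi_\nu(\boldsymbol U)}{\hat U\psi'(\hat U)} .
$$

Since $G=\gamma(u)\eta(\mathbb X)$, we have $\mathbb E(G-n\mid\boldsymbol X,\boldsymbol U)=H'(Y)-\Xi$, where

$$
\Xi=\{\gamma(\hat U)-\gamma(u)\}\{n-\sigma K+t(\hat U)\}-\gamma(u)B(1).
$$

To bound $\Xi$ and $\tau-1$, apply Lemma 7 to $1-e^{-\boldsymbol U\cdot\boldsymbol s}$ and to $(\boldsymbol U\cdot\boldsymbol s)e^{-\boldsymbol U\cdot\boldsymbol s}$. This gives

$$
0\le\psi(\hat U)-\psi(u)\le u^2\Delta^2,\qquad|\boldsymbol U\cdot\nabla\psi_\nu(\boldsymbol U)-u\psi'(u)|\le u^2\Delta^2 . \tag{21}
$$

The derivative of $v\mapsto v\psi'(v)$ lies between $0$ and $\psi'(v)$, so $|\tau-1|\le2u^2\Delta^2/\{\gamma(\hat U)t(\hat U)\}$. Furthermore,

$$
0\le\gamma(\hat U)-\gamma(u)=\frac{1-\{t(u)/t(\hat U)\}^{1/\sigma}}{1+u}\le\frac{\min(1,u^2\Delta^2/\alpha)}{1+u}\le\frac{\gamma(u)\Delta}{\sqrt\alpha}. \tag{22}
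$$

Together with (20) and $\alpha\le t(\hat U)\le\alpha(1+u)$, these bounds yield

$$
\Xi^2\{1+1/H''(Y)\}+\{1+H''(Y)\}|\tau-1|\le C\{(n+u)^2\Delta^2+B(1)^2\}.
$$

Here $\mathbb Eu^2\le Cn^2$, because $\mathbb ET^{-2}<\infty$. Apply Lemma 9 conditionally on $\boldsymbol X$, and set $U^\circ=e^{Y^\circ}$. By Lemma 11, the difference $\delta=H'(Y)-H'(Y^\circ)$ satisfies $\mathbb E\delta^2\le Cn^2\Delta(g)^2$.

By (20), $|t(\hat U)-t(U^\circ)|\le|\delta|$. By (21), the square of the second quantity in (19) is then at most $2u^2\Delta^2+2\delta^2/\alpha$. Finally,

$$
\delta=\{\gamma(\hat U)-\gamma(U^\circ)\}\{n-\sigma K+t(U^\circ)\}+\gamma(\hat U)\{t(\hat U)-t(U^\circ)\},
$$

and the two summands have the same sign. By (22), the third quantity in (19) is at most $|\delta|+C\Delta(n+u+|\delta|)$ in absolute value. □

**LEMMA 13.** *For $n\ge2$, $\|h\|\le1$ and any data, the law of $q(h)$ satisfies the Poincaré inequality with constant $C/n$.*

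PROOF. Let $F(\xi)=f(q(h))$. Let $\partial_xF(\xi)$ be the derivative of $s\mapsto F(\xi+s\delta_x)$ at zero, and put $\mathcal E=\int(\partial_xF)^2\,\xi(dx)$. Then

$$
\mathcal E\le\frac{4\|\nabla f(q(h))\|^2}{\xi(\mathbb X)}\le\frac{4\|\nabla f(q(h))\|^2}{G^\circ}.
$$

By independence, $\mathbb E\,\mathcal E\le4\,\mathbb E\|\nabla f(q(h))\|^2/(n-1)$. It remains to prove that $\mathrm{Var}F\le C\,\mathbb E\,\mathcal E$.

Write $\rho$ also for its density. By the Cauchy–Schwarz inequality and $\int_z^\infty s\rho(s)\,ds\le z\rho(z)$,

$$
\int\{F(\xi+s\delta_x)-F(\xi)\}^2\rho(ds)\le\int\{\partial_xF(\xi+z\delta_x)\}^2z\,\rho(dz).
$$

By the Mecke formula, the integral of the right-hand side against $t(U^\circ)P_0(dx)$ has the same conditional mean as $\int(\partial_xF)^2\xi_0(dx)$. Tensorizing the Poisson and gamma Poincaré inequalities gives $\mathrm{Var}(F\mid U^\circ)\le\mathbb E(\mathcal E\mid U^\circ)$. This settles the case $\sigma=0$, where the law of $\xi$ does not depend on $U^\circ$.

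For $\sigma>0$, let $\bar F(t)$ be the mean of $F$ given $t(U^\circ)=t$, and put $\bar\rho(z)=\int_z^\infty\rho(s)\,ds$. By (11),

$$
\bar F'(t)=\mathbb E\Big[\iint\partial_xF(\xi+z\delta_x)\,\bar\rho(z)\,dz\,P_0(dx)\ \Big|\ t\Big].
$$

We have $\bar\rho(z)\le z\rho(z)/\sigma$, and $z\rho(z)$ is a probability density. Thus $\bar F'(t)^2\le\mathbb E(\mathcal E\mid t)/(\sigma^2t)$. The Brascamp–Lieb inequality and (20) give $\mathrm{Var}\,\bar F(t(U^\circ))\le\mathbb E\,\mathcal E/\sigma$. □

We can now construct the coupling. If $\sigma>0$, take $U^\circ$ from Lemma 12. If $\sigma=0$, take $U^\circ=|\boldsymbol U|$, so that the three quantities in (19) vanish. Given $(\boldsymbol X,\boldsymbol U)$, couple $\eta$ with a measure $\xi$ of the form (16) as follows.

- At the observed atoms, use independent monotone couplings of $\eta\{x\}$ and $\Gamma_x$.
- Generate both unobserved parts from one Poisson process on $(0,\infty)\times\mathbb X$ with intensity $dr\,P_0(dx)$, by applying the respective inverse tail integrals to $r$.

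Given $\boldsymbol X$, the measure $q=\xi/\xi(\mathbb X)$ has the exchangeable posterior law and is independent of $G^\circ=\gamma(U^\circ)\xi(\mathbb X)$. For $\sigma>0$ this was noted after (16). For $\sigma=0$ it holds because $\xi$ is a gamma random measure independent of $\boldsymbol U$, so that $q$ is independent of $(\boldsymbol U,\xi(\mathbb X))$.

For $\sigma>0$, the inverse tail integral $Q_t$ of $t\rho$ satisfies

$$
\int_0^\infty(\partial_tQ_t)^2\,dr=\frac1t\int_0^\infty\frac{\bar\rho(z)^2}{\rho(z)}\,dz\le\frac1{\sigma^2t}.
$$

So the $L^2$ distance between $Q_t$ and $Q_{t'}$ is at most $2|\sqrt t-\sqrt{t'}|/\sigma$. For every $\sigma$, the conditional variance of $\eta(h)-\xi(h)$ is therefore at most $2\,\mathcal C+C\big(\sqrt{t(|\boldsymbol U|)}-\sqrt{t(U^\circ)}\big)^2$. Its conditional mean is $B(h)+\{t(\hat U)-t(U^\circ)\}P_0(h)$. Moreover,

$$
G-G^\circ=\gamma(|\boldsymbol U|)\{\eta(\mathbb X)-\xi(\mathbb X)\}+\{\gamma(|\boldsymbol U|)-\gamma(U^\circ)\}\,\xi(\mathbb X),
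$$

and $\mathbb E\{\xi(\mathbb X)^2\mid\boldsymbol X,\boldsymbol U\}\le C\{n-\sigma K+t(U^\circ)\}^2$. Lemmas 10, 11 and 12 now give

$$
\mathbb E\big[\|\eta(h)-\xi(h)\|^2+\{\eta(\mathbb X)-\xi(\mathbb X)\}^2+(G-G^\circ)^2\big]\le Cn^2\Delta(g)^2 . \tag{23}
$$

It remains to normalize, which requires care when the total masses are small. Let $\omega(x)=\min(1,x/n)^2$. This function is $(2/n)$-Lipschitz, and $\bar\omega=\mathbb E\omega(G)\ge1/4$. Given $\boldsymbol X$, reweight the coupling by $\omega(G)/\bar\omega$. This does not change the law of $\bar p$, since $G$ is independent of $(\bar p,\boldsymbol X)$. It changes the law $Q$ of $q(h)$ into a law $Q'$.

Since $\eta(\mathbb X)\ge G$,

$$
\omega(G)\,\|\bar p(h)-q(h)\|^2\le\frac2{n^2}\big[\|\eta(h)-\xi(h)\|^2+\{\eta(\mathbb X)-\xi(\mathbb X)\}^2\big].
$$

By (23), $\mathbb E\,\mathcal W(\mathcal L(\bar p(h)\mid\boldsymbol X),Q')^2\le C\Delta(g)^2$.

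Next, $dQ'/dQ=\mathbb E\{\omega(G)\mid\boldsymbol X,q(h)\}/\bar\omega$, whereas $\mathbb E\{\omega(G^\circ)\mid\boldsymbol X,q(h)\}$ does not depend on $q(h)$. Hence

$$
\mathrm{Var}_Q(dQ'/dQ)\le\frac{64}{n^2}\,\mathbb E\{(G-G^\circ)^2\mid\boldsymbol X\}.
$$

By (12), Lemma 13 and (23), $\mathbb E\,\mathcal W(Q',Q)^2\le C\Delta(g)^2$.

Finally, $\mathbb E\|p_i(h)-\bar p(h)\|^2\le C\Delta(g)^2$ for each $i$, by (15). The triangle inequality completes the proof of Theorem 2. □

### 7.5. Proof of Corollary 3

If $\sigma>0$ or $\alpha>2$, we may take $\beta=1$. Then $\Delta(g)=2\Delta$, and the upper bound in (3) follows from (10) and (7). For every $L>0$,

$$
\Delta^2\le(1+L)^4\Delta(\zeta)^2+C\int_L^\infty s^2\,\pi(ds).
$$

If $L$ is a large multiple of $\log(e+1/\Delta)$, the last term is at most $\Delta^2/2$. The lower bound then follows from Theorem 1 and (7).

Let $\nu$ place the jumps larger than $\epsilon$ on the diagonal and the others on the axes. Then $\Delta^2=k(k-1)\int_0^\epsilon s^2\,d\pi$. Keep in (8) only the atoms that belong to group $i$ alone. The Mecke formula and (7) give

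$$
2D_{\boldsymbol n}^2\ge D_0^2\ge c\,\mathbb E(T+\epsilon)^{-2}\,d_{\mathcal W}^2 .
$$

Letting $\epsilon\to0$ shows that the upper bound in (3) is attained. It also proves (ii), because in that case $\mathbb ET^{-2}=\infty$.

Finally, modify $\nu^{\rm co}$ on $[L,L+1]^k$ by making the coordinates independent there, keeping the mass and the marginals. As $L\to\infty$, $\Delta^2\asymp\pi[L,L+1]$, so that $\log(1/\Delta)\asymp L$. By Theorem 1, $D_0\le C\Delta(\zeta)\le C\Delta/L^2$. Thus the lower bound is attained at $\boldsymbol n=\boldsymbol 0$. □

### 7.6. Proof of Theorem 4

Condition (b) implies (a) by (6) and (8), and it implies (c) by comparing means.

Assume (c), with balanced samples. Let $\delta^2=\mathbb E\{p_i(A)-p_j(A)\}^2$, and let $Z$ be the difference between the frequencies of $A$ in groups $i$ and $j$. Then $\mathbb E[Z\{p_i(A)-p_j(A)\}]=\delta^2$ and $\mathbb EZ^2\le\delta^2+C/n$. Conditioning on $\boldsymbol X$ and using the Cauchy–Schwarz inequality, we get $\delta^4\le o(1/n)(\delta^2+C/n)$. This is (a).

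Now assume (a). By Theorem 1, $n\Delta(\zeta)^2\to0$. Since $n\mathbb E\{p_i(A)-\bar p(A)\}^2\to0$, it suffices to study $S=\sqrt n\{\bar p(A)-\hat P\}$.

The fourth moments of $S$ are bounded. Indeed, $\hat P-\sum_in_ip_i(A)/n$ is an average of $n$ conditionally independent, centered and bounded terms, and the beta variables $G_i/G$ have fourth central moments $O(n^{-2})$. Let $d_{\rm BL}$ be the bounded Lipschitz distance. A set of laws with bounded fourth moments is compact, and on it $\mathcal W$ and $d_{\rm BL}$ are uniformly equivalent. By truncation, it is enough to prove that

$$
\mathbb E\,d_{\rm BL}\big(\mathcal L(S\mid\boldsymbol X),\,N(0,\hat P(1-\hat P))\big)\to0. \tag{24}
$$

We have $G/n\to1$ in probability, and

$$
\frac Gn\,S=\frac1{\sqrt n}\sum_x\big(\boldsymbol U\cdot\boldsymbol s_x-|\boldsymbol m_x|\big)\big(\mathbb 1_A(x)-\hat P\big). \tag{25}
$$

Fix $\epsilon>0$. Call an atom *large* if $z_x=s_{x,1}>\epsilon$, and *small* otherwise.

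*Small atoms.* Given $\boldsymbol\mu$, the sum of $\boldsymbol U\cdot\boldsymbol s_x-|\boldsymbol m_x|$ over a set $B$ of atoms has mean zero and variance $\sum_in_ip_i(B)$. Also, $\nu(s_1\le\epsilon,\,s_i>2\epsilon)\to0$, because $\Delta(\zeta)\to0$. Therefore the expected $p_i$-mass of the small atoms has upper limit at most

$$
r(\epsilon)=\mathbb E\,p_1\{x:s_{x,1}\le2\epsilon\}.
$$

This quantity depends only on $\pi$ and vanishes as $\epsilon\to0$. So the small atoms contribute to (25) a term with $L^2$ norm at most $2\sqrt{r(\epsilon)}+o(1)$.

*Large atoms.* The values $z_x$ form a Poisson process whose finite intensity does not change along the sequence. Since the $T_i$ are tight and $n\Delta(\zeta)^2\to0$,

$$
\sum_{x\text{ large}}\|\boldsymbol s_x-z_x\boldsymbol 1\|^2=o_P(1/n). \tag{26}
$$

The ratio $|\boldsymbol U|/n$ is bounded away from $0$ and $\infty$ in probability. Up to $o_P(1)$, the large atoms thus contribute

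$$
S'=\frac1{\sqrt n}\sum_{x\text{ large}}\big(|\boldsymbol U|z_x-|\boldsymbol m_x|\big)\big(\mathbb 1_A(x)-\hat P\big).
$$

Consider a second sampling scheme, in which each large atom has rate $z_x$ in every group. Given $\boldsymbol\mu$, the squared Hellinger distance between the two schemes, observed on the intervals $[0,Mn_i]$, is at most $Mn/\epsilon$ times (26). Moreover, $\mathbb P(U_i>Mn_i)\to0$ as $M\to\infty$, uniformly along the sequence. Hence the laws of $(\boldsymbol\mu,\boldsymbol X,\boldsymbol U)$ under the two schemes are at total variation distance $o(1)$. The left-hand side of (24), with $S'$ in place of $S$, therefore changes by $o(1)$ when we pass to the second scheme.

In the second scheme, condition on $\boldsymbol X$, on $\boldsymbol U$, on the small atoms with their jumps, and on the locations of the large atoms. The $z_x$ are then independent, with densities proportional to

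$$
z^{|\boldsymbol m_x|}e^{-|\boldsymbol U|z}\,\pi_\epsilon(z),
$$

where $\pi_\epsilon$ is the density of $\pi$ restricted to $(\epsilon,\infty)$. We have $|\boldsymbol m_x|=|\boldsymbol U|z_x+O_P(\sqrt n)$. So, on events of arbitrarily high probability, the gamma density with shape $|\boldsymbol m_x|+1$ and rate $|\boldsymbol U|$ is at most $C\sqrt n\exp(-c\sqrt n|z-z_x|)$.

Almost surely, $z_x$ is a Lebesgue point of the integrable function $\pi_\epsilon$, and $\pi_\epsilon(z_x)>0$. The mean of $|\pi_\epsilon-\pi_\epsilon(z_x)|$ under this gamma law thus tends to zero in probability. Consequently, the conditional law of $z_x$ is within $o_P(1)$ of the gamma law in total variation.

By the central limit theorem for gamma variables, the conditional law of $S'$ is within $o_P(1)$, in $d_{\rm BL}$, of a centered Gaussian with variance

$$
\frac1n\sum_{x\text{ large}}|\boldsymbol m_x|\big(\mathbb 1_A(x)-\hat P\big)^2 .
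$$

This differs from $\hat P(1-\hat P)$ by at most the proportion of observations that fall on small atoms, whose mean is at most $r(\epsilon)+o(1)$. By convexity of $d_{\rm BL}$, the bound persists when we condition on $\boldsymbol X$ alone. The upper limit in (24) is therefore at most $C\sqrt{r(\epsilon)}$, and we let $\epsilon\to0$. □

### 7.7. Proof of Proposition 5

Write the gamma random measure as $\mu_1=\sum_lJ_l\delta_{(Y_l,Z_l)}$, and let $A=[0,1/2)\times[0,1)$. Then $p_1(A)\in(0,1)$ is a function of $(J_l,Y_l)_l$. Let $\epsilon=n^{-2/3}$, and obtain $\mu_2$ by replacing $Z_l$ with $Z_l+p_1(A)$ modulo 1 whenever $J_l\le\epsilon$.

Given $(J_l,Y_l)_l$, the new coordinates are again independent and uniform, so $\mu_2$ has the law of $\mu_1$. For any set $B$, the difference $\mu_1(B)-\mu_2(B)$ is conditionally a sum of independent centered terms, bounded by $J_l\mathbb 1\{J_l\le\epsilon\}$. As $T_1=T_2$, the Mecke formula gives

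$$
d_{\mathcal W}^2+D_0^2\le\alpha\epsilon^2(1+\mathbb ET^{-2}).
$$

With probability tending to one, some jump lies in $(n^{-5/6},n^{-2/3}]$ and is sampled in both groups. The data then contain two points with equal first coordinates and different second coordinates. Their difference reveals $p_1(A)$, so the posterior of $p_1(A)$ is a point mass.

On this event, the squared distance in (4) is at least the variance of the exchangeable beta posterior. Since $p_2(A)=p_1(A)$, this variance multiplied by $n$ converges in probability to $p_1(A)\{1-p_1(A)\}>0$. The claim follows from Fatou's lemma. □

### 7.8. Proof of Proposition 6

By Theorems 1 and 2, $c\,\Delta(\zeta)\le D_{\boldsymbol n}\le C\{\Delta+\Delta(s^\beta)\}$. It is enough to bound $\Delta(\zeta)$ from below, and $\Delta(s^b)$ from above for each $b\in(0,1]$. The last column of the table then follows from Theorem 4.

For GM-dependence, $\Delta(f)^2=2z\int f^2\,d\pi$, which gives both bounds.

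For compound random measures, a beta integral gives

$$
\Delta(s^b)^2=2\alpha\Gamma(2b)\Big\{1-\frac{\Gamma(\phi+b)^2}{\Gamma(\phi)\Gamma(\phi+2b)}\Big\}=O(1/\phi).
$$

For the lower bound, substitute $u=s/\phi$. The central limit theorem for $\Gamma_i/\phi$ and Fatou's lemma give

$$
\liminf_{\phi\to\infty}\phi\,\Delta(\zeta)^2\ge2\alpha\int_0^\infty s\,\zeta'(s)^2e^{-s}\,ds>0 .
$$

For the Clayton Lévy copula, let $E_1$ be the exponential integral and put $y_i=\log E_1(s_i)$. Differentiating the copula shows that $y_1$ has intensity $\alpha e^y\,dy$ and that $y_2=y_1+W/\theta$, where $W$ is independent of $y_1$ with distribution function $(1+e^{-w})^{-1-1/\theta}$. With $F(y)=f(E_1^{-1}(e^y))$, the Cauchy–Schwarz inequality gives

$$
\theta^2\Delta(f)^2=\alpha\theta^2\,\mathbb E\int\{F(y+W/\theta)-F(y)\}^2e^y\,dy\le\alpha\,\mathbb E\big(W^2e^{|W|/\theta}\big)\int_0^\infty f'(s)^2se^sE_1(s)^2\,ds .
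$$

The expectation on the right is bounded for $\theta\ge2$, and the integral is finite for $f(s)=s^b$. As $\theta\to\infty$, $W$ converges in law to a logistic variable. Fatou's lemma, applied to the middle expression with $f=\zeta$, gives $\liminf\theta^2\Delta(\zeta)^2>0$. □
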